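# Optimal Error Exponents and Distribution-Free Limit Laws for Kernel Estimators of Calibration Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The calibration error of a classifier with respect to a Bregman divergence is the part of its loss that recalibration could remove. Chidambaram & Ge (2025) proved that a kernel plug-in estimator of this quantity converges in probability if the confidence has a density bounded away from zero and the calibration curve is continuous. We remove both assumptions and then determine how the error behaves for every distribution. After a change in one term, the estimator satisfies a large deviation principle whose exponent no universally consistent estimator can improve at any distribution. It also satisfies a central limit theorem about its mean, with the variance of an oracle that knows the calibration curve. Both results cover full multi-class calibration and the log loss. Finally, for confidence calibration curves of bounded variation, we give a tuning-free estimator that is asymptotically efficient for the Brier score and the log loss, even if the curve jumps or touches 0 and 1.

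## 1 Introduction

A classifier is calibrated when outcomes occur with the probabilities it announces. Every proper loss measures the failure of this property through the expected Bregman divergence between the true conditional probability and the announced one (Bröcker, 2009). This calibration error is used to rank models and recalibration methods. It depends on an unknown regression function, so any such ranking rests on a nonparametric estimate.

Chidambaram & Ge (2025) use kernel regression for this purpose. Their consistency theorem gives convergence in probability for confidence calibration under three conditions: a density bounded away from zero, a continuous calibration curve, and bandwidths with $\sigma_n\to0$ and $n\sigma_n^2/\log n\to\infty$. The first condition excludes, for example, every model recalibrated by histogram binning. The theorem also does not say how likely an error of a given size is.

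No estimator is consistent uniformly over all distributions (see Chatterjee & Barber, 2026, Remark 3.2), so work on accuracy has concentrated on smoothness classes. That impossibility result leaves open what happens at a fixed distribution. We ask:

- How fast can the probability of a given error decay at an arbitrary distribution, and does one estimator attain this speed at all of them?
- Do estimates of Bregman calibration error have a limit law, and when does it yield confidence intervals?

### 1.1 Summary of Main Contributions and Takeaways

1. The estimator of Chidambaram & Ge converges almost surely for every distribution with finite expected loss, once $\sigma_n\to0$ and $n\sigma_n\to\infty$ (Theorem 3.1). Its error exponent, however, can be suboptimal (Proposition 3.2).
2. Our main result is Theorem 4.1. If the estimated curve is averaged against the kernel density estimate instead of over the sample, the estimator has the best possible error exponent at every distribution. This holds for any number of classes, any probability density as kernel, and data-dependent bandwidths.
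3. The same estimator has Gaussian fluctuations with the oracle variance, with no density or smoothness assumption (Theorem 4.3). This gives distribution-free asymptotic lower confidence bounds (Corollary 4.4). The bandwidth conditions are necessary, and for two classes so is the condition on the divergence (Proposition 4.5).
4. For confidence calibration curves of bounded variation, a combination of three rank-based plug-in estimates is efficient about the true value (Theorem 4.6).

The takeaway is that **smoothness is needed only to control the bias**. The exponent of large errors and the law of the fluctuations can be found without it.

### 1.2 Related Work

**Estimating calibration error.** Popordanoska et al. (2024) study consistency and bias of kernel estimators for proper calibration errors. Averaging against a density estimate appears in Zhang et al. (2020) and Błasiok & Nakkiran (2024). Berta et al. (2025; 2026) use the variational formula of Lemma A.2 to build estimators that are lower bounds in expectation. Minimax results for testing calibration (Lee et al., 2023) and for the related problem of entropy estimation (Han et al., 2020) concern worst cases over smoothness classes. We know of no earlier determination of the optimal exponent for estimating calibration error.

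**Inference.** For the squared error, Sun et al. (2024) obtain limit laws and confidence intervals under Hölder smoothness. The rank statistic of Chatterjee & Barber (2026) estimates the squared error consistently for every distribution, is root-$n$ consistent under bounded variation, and is asymptotically normal under perfect calibration. For smooth losses, efficiency can also be obtained from a regression estimate with error $o(n^{-1/4})$ (Williamson et al., 2023). The main new case in Theorem 4.6 is therefore the log loss with a curve that approaches 0 or 1.

**Distribution-free theory.** Exponential $L^1$ consistency of kernel regression is due to Devroye & Krzyżak (1989), and Greblicki et al. (1984) treat non-integrable kernels. Theorem 3.1 is an in-sample version of such results, and we regard it as a starting point. Counting frequency tables on $o(n)$ cells is the method of Barron (1989) and Beirlant et al. (2001), who study goodness-of-fit statistics. The lower bound in Theorem 4.1 is the argument of Bahadur (1960). That bound need not be attainable even in parametric models (Kester & Kallenberg, 1986).

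Central limit theorems without smoothness are known for the $L^1$ error of a density estimate (Giné et al., 2003) and for Chatterjee's rank correlation (Lin & Han, 2022). We linearize through the Efron–Stein inequality, as del Barrio & Loubes (2019) do for optimal transport. Cancelling bias by combining bandwidths goes back to Schucany & Sommers (1977).

## 2 Preliminaries

**Notation.** We write $\Delta$ for the probability simplex on $k$ classes, $e_y$ for its vertices, and $|v|$ for the $\ell^1$ norm. For smoothing, we drop one coordinate and view $\Delta$ as a subset of $\mathbb R^{k-1}$. We use $0\cdot\infty=0$. Constants $c,C$ may change from line to line.

**Calibration.** We observe independent copies $Z_i=(H_i,Y_i)$, $i\le n$, of a prediction $H\in\Delta$ and a label $Y$ with joint law $P$. The calibration curve is $m(H)=\mathbb E[e_Y\mid H]$. In full calibration, $H$ is the predicted probability vector. Confidence calibration is the case $k=2$, with $H\in[0,1]$ the confidence and $Y\in\{0,1\}$ the indicator of a correct prediction. In that case we identify $\Delta$ with $[0,1]$ and write $\varphi$ for the generator $\phi$ below.

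**Proper losses.** Let $d_\phi(p,q)=\phi(p)-\phi(q)-\nabla\phi(q)^\top(p-q)$ and $\ell(q,y)=d_\phi(e_y,q)$. The following is assumed throughout.

**Assumption 2.1.** The function $\phi$ is convex and continuous on $\Delta$ and differentiable in its interior. Each $\ell(\cdot,y)$ extends to a continuous map $\Delta\to[0,\infty]$.

This covers every convex $\phi\in C^1(\Delta)$ and the negative entropy. For $k=2$ the extension always exists.

Put $G(p)=\sum_yp_y\phi(e_y)-\phi(p)$. For interior $q$,
$$\sum_yp_y\ell(q,y)=G(p)+d_\phi(p,q),\tag{2.1}$$
and we use this identity to define $d_\phi(p,q)$ for $q$ on the boundary. Let $\mathcal M$ be the set of laws with $\mathbb E\,\ell(H,Y)<\infty$. It contains all laws if $\phi\in C^1(\Delta)$. The calibration error is
$$\mathrm{CE}(P)=\mathbb E\,d_\phi(m(H),H)=\mathbb E\,\ell(H,Y)-R(P),\qquad R(P)=\mathbb E\,G(m(H)).$$
It is finite exactly on $\mathcal M$. An oracle that knows $m$ could use the unbiased estimate
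$$\bar\psi_n=\frac1n\sum_i\psi(Z_i),\qquad \psi(h,y)=\ell(h,y)-\ell(m(h),y).$$
We write $s^2=\operatorname{Var}\psi(Z)$.

**Kernel estimates.** For a kernel $K$ on $\mathbb R^{k-1}$, let $K_\sigma(x)=\sigma^{-(k-1)}K(x/\sigma)$ and
$$\hat v(x)=\frac1n\sum_iK_{\sigma_n}(x-H_i)e_{Y_i},\qquad \hat p=|\hat v|,\qquad \hat m=\hat v/\hat p.$$
The bandwidth may depend on the sample. We call it *admissible* if $a_n\le\sigma_n\le b_n$ for deterministic sequences with $b_n\to0$ and $na_n^{k-1}\to\infty$.

## 3 Reach and Pitfalls of the Plug-in Estimator

For $k=2$, the estimator of Chidambaram & Ge is
$$\check d_n=\frac1n\sum_i\Big[\varphi(\hat m(H_i))-\varphi(H_i)-\varphi'(H_i)(Y_i-H_i)\Big].\tag{3.1}$$
Our first result keeps their estimator and their class of kernels.

**Theorem 3.1.** *Let $K(x)=L(|x|)$, where $L\ge0$ is bounded and nonincreasing, $uL(u)\to0$ as $u\to\infty$, and $L(u^*)>0$ for some $u^*>0$. For admissible bandwidths and every $P\in\mathcal M$, $\check d_n\to\mathrm{CE}(P)$ almost surely. If $\varphi\in C^1[0,1]$, then $\mathbb P(|\check d_n-\mathrm{CE}(P)|>\epsilon)$ decays exponentially in $n$ for each $\epsilon>0$.*

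There is nevertheless a defect in (3.1). The average of the values $\hat m(H_i)$ need not equal the average label. The estimator can therefore report values that no distribution has.

**Proposition 3.2.** *Let $\varphi(p)=p^2$ and $K=\frac12\mathbf 1_{[-1,1]}$. Let $H$ be uniform on $[0.5,0.51]$ and $Y$ an independent fair bit. For deterministic admissible bandwidths, $\mathbb P(\check d_n\le-0.04)\ge e^{-Cn}$ for all large $n$.*

We will see that the optimal exponent for this event is infinite. Both results are proved in Appendix B.

## 4 Main Theoretical Results

From now on, $K$ is any probability density. We replace the first term of (3.1) by $\int\phi(\hat m)\,\hat p$. Since $\int\hat v$ is the vector of label frequencies, the result is
$$\hat d_n=\frac1n\sum_i\ell(H_i,Y_i)-\hat R_n,\qquad \hat R_n=\int_{\mathbb R^{k-1}}G(\hat m(x))\,\hat p(x)\,dx.\tag{4.1}$$

### 4.1 Optimal Error Exponents

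A sample from $P$ imitates a sample from $Q$ with probability about $e^{-n\mathrm{KL}(Q\|P)}$, and a consistent estimator must then report about $\mathrm{CE}(Q)$. This leads to
$$J_P(x)=\inf\{\mathrm{KL}(Q\|P):Q\in\mathcal M,\ \mathrm{CE}(Q)=x\},\qquad I_P(x)=\lim_{\delta\downarrow0}\inf_{|x'-x|<\delta}J_P(x').$$
On the exponential scale, $\hat d_n$ makes only these unavoidable errors.

**Theorem 4.1.** *Let the bandwidths be admissible and let $P\in\mathcal M$.*

*(a) $\hat d_n\to\mathrm{CE}(P)$ almost surely. For all closed $F\subseteq\mathbb R$ and open $O\subseteq\mathbb R$,*
$$\limsup_n\frac1n\log\mathbb P(\hat d_n\in F)\le-\inf_FI_P,\qquad \liminf_n\frac1n\log\mathbb P(\hat d_n\in O)\ge-\inf_OI_P.$$

*(b) The second inequality holds for every estimator that converges in probability to $\mathrm{CE}(Q)$ under each $Q\in\mathcal M$.*

*(c) $I_P(x)>0$ for $x<\mathrm{CE}(P)$. The same holds for $x>\mathrm{CE}(P)$ if $\mathbb Ee^{\lambda\ell(H,Y)}<\infty$ for some $\lambda>0$, and in particular if $\phi\in C^1(\Delta)$.*

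This does not follow from Sanov's theorem by continuity. If $H$ has no atoms, $R$ vanishes at the empirical distribution, whatever $R(P)$ is. The proof in Appendix C instead bounds $\hat R_n$ from below by a histogram with $o(n)$ cells, and from above by the loss of any fixed continuous recalibration map.

**Example.** Take the log loss and a calibrated binary model with $0<H<1$. The chain rule gives $\mathrm{KL}(Q\|P)=\mathrm{KL}(Q_H\|P_H)+\mathrm{CE}(Q)$, so $J_P(x)\ge x$. Every value $\mathrm{CE}(Q)\in[0,\log2)$ is attained with $Q_H=P_H$: assign the less likely label on $\{\delta\le H\le1-\delta\}$ for small $\delta$, and mix with $P$. Hence, whatever the law of the confidence,
$$\mathbb P(\hat d_n\ge x)=e^{-nx+o(n)}\qquad(0<x<\log2).$$

### 4.2 Distribution-Free Limit Laws

Errors of order $n^{-1/2}$ are sensitive to the loss near the boundary. Let $\omega(t)=\max_y\max\{\ell(q,y):q_y\ge t\}$.

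**Assumption 4.2.** $\sqrt t\,\omega(t)\to0$ as $t\downarrow0$.

This holds for every $\phi\in C^1(\Delta)$ and for the log loss. For $k=2$ it says that $\sqrt{p(1-p)}\,\varphi'(p)\to0$ at both endpoints.

Let $D_i=n\hat R_n-(n-1)\hat R_n^{(-i)}$, where $\hat R_n^{(-i)}$ omits $Z_i$ and keeps the bandwidth. Let $\hat s^2$ be the empirical variance of the numbers $\ell(H_i,Y_i)-D_i$.

**Theorem 4.3.** *Suppose Assumption 4.2 holds and the bandwidths are deterministic and admissible. For every $P\in\mathcal M$,*
$$n\operatorname{Var}(\hat d_n-\bar\psi_n)\to0.\tag{4.2}$$

*(a) If $\mathbb E\,\ell(H,Y)^2<\infty$, then $\sqrt n(\hat d_n-\mathbb E\hat d_n)\Rightarrow N(0,s^2)$, and $\hat s^2\to s^2$ in probability.*

*(b) If $\phi\in C^1(\Delta)$ and $s>0$, then for $\epsilon_n\downarrow0$ with $n\epsilon_n^2\to\infty$ and for either sign,*
$$\log\mathbb P\big(\pm(\hat d_n-\mathbb E\hat d_n)\ge\epsilon_n\big)\sim-\frac{n\epsilon_n^2}{2s^2}.$$

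The theorem is centered at the mean because the smoothing bias is not controlled. That bias is always negative, which suffices for one-sided inference.

**Corollary 4.4.** *Suppose $d_\phi\le C\,\mathrm{KL}$, as for the Brier score and the log loss. Let $K$ be bounded and radially nonincreasing, and let $\sigma_n\to0$ be deterministic with $n\sigma_n^{2(k-1)}\to\infty$. For every $P$ with $\mathbb E\,\ell(H,Y)^2<\infty$ and $s>0$,*
$$\liminf_n\mathbb P\big(\mathrm{CE}(P)\ge\hat d_n-z_{1-\alpha}\,\hat s/\sqrt n\big)\ge1-\alpha,$$
*where $z_{1-\alpha}$ is the standard normal quantile.*

The hypotheses of Theorem 4.3 cannot be relaxed.

**Proposition 4.5.** *Let the bandwidths be deterministic.*

*(a) If $\phi$ is strictly convex and the bandwidths are not admissible, then $\hat d_n$ is inconsistent for some $P\in\mathcal M$.*

*(b) Let $k=2$, let $K$ have compact support, and let the bandwidths be admissible. Then (4.2) holds for every $P\in\mathcal M$ if and only if Assumption 4.2 holds.*

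The proofs are in Appendix D.

### 4.3 Efficient Estimation Under Bounded Variation

Let $k=2$. To make the bias independent of where the confidences concentrate, we smooth over ranks. Sort the sample by $H$, break ties at random, and read the sorted labels $Y_{(j)}$ with indices modulo $n$. For a window length $w\le n$, put
$$\hat d^{[w]}=\frac1n\sum_i\ell(H_i,Y_i)-\frac1n\sum_iG\Big(\frac1w\sum_{j=i}^{i+w-1}Y_{(j)}\Big).$$
This is (3.1) with $\hat m$ a moving average that preserves the average label. For $w\asymp\sqrt n$, its bias has one term proportional to $1/w$, caused by label noise, and one proportional to $w/n$, caused by jumps of $m$. Both cancel in
$$\tilde d_n=5\,\hat d^{[2w_n]}-2\,\hat d^{[w_n]}-2\,\hat d^{[4w_n]},\qquad w_n=\lceil\sqrt n\rceil,\quad n\ge25.$$

**Theorem 4.6.** *Suppose $\varphi\in C^2(0,1)$ and $p(1-p)\varphi''(p)\le\kappa$. For every $P\in\mathcal M$, $\tilde d_n\to\mathrm{CE}(P)$ almost surely. If $m$ has total variation $T<\infty$, then*
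$$\|\tilde d_n-\bar\psi_n\|_{L^2}\le\frac{C\kappa(1+T)}{\sqrt n}\qquad\text{and}\qquad\sqrt n\,\|\tilde d_n-\bar\psi_n\|_{L^2}\to0,$$
*with $C$ an absolute constant. If also $\mathbb E\,\ell(H,Y)^2<\infty$, then*
$$\sqrt n\,\big(\tilde d_n-\mathrm{CE}(P)\big)\Rightarrow N(0,s^2),$$
*and $s^2$ is the semiparametric efficiency bound in the bounded variation model.*

The proof is in Appendix E. When $s>0$, the interval $\tilde d_n\pm z_{1-\alpha/2}\hat s/\sqrt n$ has asymptotic coverage $1-\alpha$. The expansion also gives joint normality for several models evaluated on the same test set.

## 5 Conclusion

Kernel estimation of Bregman calibration error needs neither a density nor a continuous calibration curve. In the form (4.1), it has the optimal error exponent and the oracle variance at every distribution.

The limits above hold for each fixed distribution and are not uniform. For a calibrated model $s=0$, so the normal limits are degenerate. We obtain two-sided intervals only for confidence calibration under the hypotheses of Theorem 4.6. Intervals that remain valid as a model approaches perfect calibration are a natural next step.

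## References

- Bahadur, R. R. (1960). On the asymptotic efficiency of tests and estimates. *Sankhyā* 22.
- Barron, A. R. (1989). Uniformly powerful goodness of fit tests. *Ann. Statist.* 17.
- Beirlant, J., Devroye, L., Györfi, L., Vajda, I. (2001). Large deviations of divergence measures on partitions. *J. Statist. Plann. Inference* 93.
- Berta, E., Holzmüller, D., Jordan, M. I., Bach, F. (2025). Rethinking early stopping: refine, then calibrate. arXiv preprint.
- Berta, E., Braun, S., Bach, F., Jordan, M. I., Holzmüller, D. (2026). V-ECE: estimating general expected calibration errors. arXiv:2602.24230.
- Błasiok, J., Nakkiran, P. (2024). Smooth ECE: principled reliability diagrams via kernel smoothing. *ICLR*.
- Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities*. Oxford.
- Bröcker, J. (2009). Reliability, sufficiency, and the decomposition of proper scores. *Q. J. R. Meteorol. Soc.* 135.
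- Chatterjee, A., Barber, R. F. (2026). A ranking approach for measuring calibration. arXiv:2609.13100.
- Chidambaram, M., Ge, R. (2025). Reassessing how to compare and improve the calibration of machine learning models. *ICLR*. arXiv:2406.04068.
- Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12.
- del Barrio, E., Loubes, J.-M. (2019). Central limit theorems for empirical transportation cost in general dimension. *Ann. Probab.* 47.
- Dembo, A., Zeitouni, O. (1998). *Large Deviations Techniques and Applications*. Springer.
- Devroye, L., Krzyżak, A. (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *J. Statist. Plann. Inference* 23.
- Giné, E., Mason, D. M., Zaitsev, A. Yu. (2003). The $L_1$-norm density estimator process. *Ann. Probab.* 31.
- Greblicki, W., Krzyżak, A., Pawlak, M. (1984). Distribution-free pointwise consistency of kernel regression estimate. *Ann. Statist.* 12.
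- Han, Y., Jiao, J., Weissman, T., Wu, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls. *Ann. Statist.* 48.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Kester, A. D. M., Kallenberg, W. C. M. (1986). Large deviations of estimators. *Ann. Statist.* 14.
- Lee, D., Huang, X., Hassani, H., Dobriban, E. (2023). T-Cal: an optimal test for the calibration of predictive models. *JMLR* 24.
- Lin, Z., Han, F. (2022). Limit theorems of Chatterjee's rank correlation. arXiv preprint.
- Popordanoska, T., Gruber, S. G., Tiulpin, A., Buettner, F., Blaschko, M. B. (2024). Consistent and asymptotically unbiased estimation of proper calibration errors. *AISTATS*.
- Schucany, W. R., Sommers, J. P. (1977). Improvement of kernel type density estimators. *JASA* 72.
- Sun, Y., Chaudhari, P., Barnett, I. J., Dobriban, E. (2024). A confidence interval for the $\ell_2$ expected calibration error. arXiv:2408.08998.
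- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge.
- Williamson, B. D., Gilbert, P. B., Simon, N. R., Carone, M. (2023). A general framework for inference on algorithm-agnostic variable importance. *JASA* 118.
- Zhang, J., Kailkhura, B., Han, T. Y.-J. (2020). Mix-n-Match: ensemble and compositional methods for uncertainty calibration in deep learning. *ICML*.

## A Background Results

For nonzero $v\in\mathbb R_+^k$, put $G(v)=|v|\,G(v/|v|)$ and $\ell(v,y)=\ell(v/|v|,y)$. Put $G(0)=0$. Then $\hat R_n=\int G(\hat v)$.

**Lemma A.1.** *Let $v,v'\in\mathbb R_+^k$.*

*(a) $G(v)=\min_{q\in\Delta}\sum_yv_y\ell(q,y)$, with the minimum attained at $q=v/|v|$. Hence $G$ is nonnegative, nondecreasing and superadditive, and $\ell(q,y)<\infty$ if $q_y>0$.*

*(b) For each $\eta>0$ there is $C_\eta$ with $|G(v)-G(v')|\le\eta(|v|+|v'|)+C_\eta|v-v'|$.*

*(c) $G(v+te_y)-G(v)=t\int_0^1\ell(v+ute_y,y)\,du$ for $t>0$.*

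*Proof.* (a) For interior $q$, (2.1) gives $\sum_yp_y\ell(q,y)\ge G(p)$, and this passes to the boundary by continuity. Let interior points $q$ tend to $p$ in the identity $\sum_yq_y\ell(q,y)=G(q)$. Dropping the nonnegative terms with $p_y=0$ gives $\sum_yp_y\ell(p,y)\le G(p)$.

(b) By homogeneity we may assume $|v|+|v'|=1$. The claim then follows from uniform continuity.

(c) By (a), $t\,\ell(v+te_y,y)\le G(v+te_y)-G(v)\le t\,\ell(v,y)$ for $v\ne0$. So $t\mapsto G(v+te_y)$ has the continuous derivative $\ell(v+te_y,y)$ on $(0,\infty)$. It is also continuous at 0. ∎

Let $\mathcal C$ be the set of uniformly continuous maps from $\mathbb R^{k-1}$ into a compact subset of the interior of $\Delta$.

**Lemma A.2.** *The functional $R$ is continuous in total variation. Moreover,*
$$R(Q)=\min_{g\text{ measurable}}\mathbb E_Q\,\ell(g(H),Y)=\inf_{g\in\mathcal C}\mathbb E_Q\,\ell(g(H),Y).$$

*Proof.* If $\nu$ dominates $Q_H$ and $v_y=dQ(\cdot,y)/d\nu$, then $R(Q)=\int G(v)\,d\nu$. Continuity follows from Lemma A.1(b), and the first equality from Lemma A.1(a).

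Let $g_t=(1-t)m+t(1/k,\dots,1/k)$, with $m$ the curve of $Q$. Then $(1-t)\sum_ym_y\ell(g_t,y)\le G(g_t)$, so the risk of $g_t$ tends to $R(Q)$ as $t\downarrow0$. The values of $g_t$ lie in a compact convex set on which $\ell$ is bounded and continuous. Approximating $g_t$ in $Q_H$-measure by uniformly continuous maps into that set finishes the proof. ∎

**Lemma A.3** (after Csiszár, 1984). *Let $P\in\mathcal M$, let $E$ be an event with $\mathbb P(E)>0$, and let $Q=\frac1n\sum_i\mathrm{Law}(Z_i\mid E)$. Then $Q\in\mathcal M$ and $\mathbb P(E)\le e^{-n\mathrm{KL}(Q\|P)}$.*

*Proof.* We have $Q\le P/\mathbb P(E)$, so $Q\in\mathcal M$. By superadditivity relative to a product measure, and then by convexity,
$$-\log\mathbb P(E)=\mathrm{KL}\big(P^n(\cdot\mid E)\,\|\,P^n\big)\ge\sum_i\mathrm{KL}\big(\mathrm{Law}(Z_i\mid E)\,\|\,P\big)\ge n\,\mathrm{KL}(Q\|P).\qquad∎$$

**Lemma A.4.** *For admissible bandwidths there are deterministic partitions of $\Delta$ into $N_n=o(n)$ cells $A$, points $x_A\in A$, and numbers $\delta_n\to0$ such that, for every sample,*
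$$\int\Big|\hat v(x)-\sum_AK_{\sigma_n}(x-x_A)\pi_A\Big|\,dx\le\delta_n,\qquad\text{where }\pi_A=\frac1n\sum_{i:H_i\in A}e_{Y_i}.$$

*Proof.* Take a grid with cell diameter $r_n=(a_nn^{-1/(k-1)})^{1/2}$. It has $o(n)$ cells, and $r_n/a_n\to0$. The integral is at most $\sup_{\|z\|\le r_n/a_n}\|K(\cdot-z)-K\|_{L^1}$, which tends to 0. ∎

We also use three standard inequalities (Boucheron et al., 2013, Chapters 3, 6 and 8). Let $f$ be a function of independent $Z_1,\dots,Z_n$, and let $f_i$ be any function that does not depend on $Z_i$.

- **Efron–Stein.** $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$.
- **Modified log-Sobolev.** If $f$ is bounded, $d\mathbb P_\lambda\propto e^{\lambda f}d\mathbb P$, and $|\lambda(f-f_i)|\le1$ for all $i$, then $\mathrm{KL}(\mathbb P_\lambda\|\mathbb P)\le\lambda^2\,\mathbb E_\lambda\sum_i(f-f_i)^2$.
- **Marton.** Any law $\mathbb Q$ of the sample can be coupled with $\mathbb P$ so that the expected number of differing coordinates is at most $\sqrt{n\,\mathrm{KL}(\mathbb Q\|\mathbb P)/2}$.

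## B Proofs for Section 3

**Proof of Theorem 3.1.** Normalize $L(0)=1$ and sort the sample by $H$, breaking ties by index. Write $\hat m(H_i)=\sum_jW_{ij}Y_j$.

Split $[0,1]$ into $O(1/\sigma_n)$ intervals of length at most $u^*\sigma_n$. The weights $W_{ii}$ with $H_i$ in one interval sum to at most $1/L(u^*)$. Also $W_{ij}\le L(\delta/\sigma_n)W_{ii}$ when $|H_i-H_j|>\delta$. Hence, for every $\delta>0$,
$$\frac1n\sum_iW_{ii}\le\frac{C}{n\sigma_n},\qquad\frac1n\sum_{i,j}W_{ij}|H_i-H_j|\le\delta+\frac{C\,L(\delta/\sigma_n)}{\sigma_n}.\tag{B.1}$$
Both averages therefore tend to 0, uniformly over samples.

Fix $\eta>0$, an integer $r\ge\eta^{-2}$, and a Lipschitz $g:[0,1]\to[0,1]$ with $\mathbb E|g(H)-m(H)|\le\eta$. Divide the indices into consecutive blocks of length $r$, the last possibly shorter. Let $\bar\varepsilon_j$ be the mean of $Y-m(H)$ over the block containing $j$. Put
$$z_j=|\bar\varepsilon_j|+|g(H_j)-m(H_j)|\in[0,2],\qquad\bar z=\frac1n\sum_jz_j.$$
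Given the confidences, $\frac1n\sum_j|\bar\varepsilon_j|$ has mean at most $\eta+r/n$, and one label changes it by at most $1/n$. By the inequalities of McDiarmid and Hoeffding, $\mathbb P(\bar z>3\eta)$ decays exponentially.

A run $B$ of consecutive indices covers at most two blocks partially, so
$$\Big|\sum_{j\in B}(Y_j-g(H_j))\Big|\le\sum_{j\in B}z_j+2r.$$
Since $L$ is monotone, row $i$ of $W$ is a mixture $\sum_B\lambda_B\mathrm{Unif}(B)$ over runs containing $i$, and $\sum_B\lambda_B/\#B=W_{ii}$. Let $z_i^*$ be the largest average of $z$ over a run containing $i$. Then
$$|\hat m(H_i)-m(H_i)|\le z_i^*+z_i+2rW_{ii}+\mathrm{Lip}(g)\sum_jW_{ij}|H_i-H_j|.$$
Any family of runs has a subfamily with the same union that covers no index more than twice. Thus $\#\{i:z_i^*>t\}\le2n\bar z/t$, and $\frac1n\sum_iz_i^*\le\int_0^2\sqrt{2\bar z/t}\,dt=4\sqrt{\bar z}$.

As $\eta$ is arbitrary, $\frac1n\sum_i|\hat m(H_i)-m(H_i)|$ exceeds any fixed positive number with exponentially small probability. By uniform continuity, so does $\frac1n\sum_i|\varphi(\hat m(H_i))-\varphi(m(H_i))|$. With $m$ in place of $\hat m$, (3.1) is an i.i.d. average with mean $\mathrm{CE}(P)$, and its terms are bounded if $\varphi\in C^1[0,1]$. Both claims follow. ∎

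**Proof of Proposition 3.2.** Pack as many intervals of length $4\sigma_n$ as possible into $[0.5,0.51]$. In each, take three subintervals of length $\sigma_n/10$ at offsets $0$, $0.7\sigma_n$ and $1.4\sigma_n$. Let $Q_n$ choose an interval uniformly and then one of its subintervals with probabilities $\frac14,\frac12,\frac14$. It draws $H$ uniformly there and assigns the label $1,0,1$ respectively. Then $dQ_n/dP\le C$.

The kernel window at a middle point covers all three subintervals. At an outer point it covers only that point's subinterval and the middle one. Expected counts are of order $n\sigma_n\to\infty$. So under $Q_n$, $\hat m(H_1)$ is within $o_P(1)$ of $1/2$ in the first case and of $1/3$ in the second. Therefore $\frac1n\sum_i\hat m(H_i)^2\to13/72$ in probability.

Since $H^2-2HY\le\frac14-Y+0.02$, under $Q_n$ we have $\check d_n\le-\frac5{72}+0.02+o_P(1)$. The event $\{\check d_n\le-0.04\}$ thus has $Q_n^n$-probability tending to 1. Its $P^n$-probability is eventually at least $C^{-n}/2$. ∎

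## C Proofs for Section 4.1

**Proof of Theorem 4.1.** Write $\theta=\mathrm{CE}(P)$, $J=J_P$, $I=I_P$ and $\bar\ell_n=\frac1n\sum_i\ell(H_i,Y_i)$.

*Step 1: the rate function.* For $Q\in\mathcal M$, let $Q_t=(1-t)P+tQ$. By Lemma A.2, $\mathrm{CE}(Q_t)$ is continuous in $t$. By convexity, $\mathrm{KL}(Q_t\|P)\le\mathrm{KL}(Q\|P)$. Hence $J$ is nonincreasing to the left of $\theta$ and nondecreasing to the right. In particular, $I(x)=J(x-)$ for $x>\theta$ and $I(x)=J(x+)$ for $x<\theta$.

Suppose $\mathrm{KL}(Q_j\|P)\to0$. Pinsker's inequality gives $R(Q_j)\to R(P)$ and $\liminf_j\mathbb E_{Q_j}\ell\ge\mathbb E_P\ell$. So $J>0$ to the left of $\theta$. Given an exponential moment, the inequality
$$\lambda\,\mathbb E_{Q_j}\ell\le\mathrm{KL}(Q_j\|P)+\log\mathbb E_Pe^{\lambda\ell}$$
gives $\limsup_j\mathbb E_{Q_j}\ell\le\mathbb E_P\ell$ on letting $j\to\infty$ and then $\lambda\downarrow0$. So $J>0$ to the right as well. By monotonicity, this proves (c).

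*Step 2: the upper tail.* Let $x>\theta$. Lemma A.4, Lemma A.1(b) and superadditivity give deterministic $\eta_n\to0$ with
$$\hat R_n\ge\int G\Big(\sum_AK_{\sigma_n}(\cdot-x_A)\pi_A\Big)-\eta_n\ge\sum_AG(\pi_A)-\eta_n.$$
The table $(\pi_A)$ takes at most $\binom{n+kN_n}{n}=e^{o(n)}$ values. Fix one, and let $E$ be the event that this table occurs and $\hat d_n\ge x$. If $\mathbb P(E)>0$, take $Q$ from Lemma A.3.

The cell probabilities of $Q$ are exactly the entries of the table. Using $g=\pi_A/|\pi_A|$ on $A$ in Lemma A.2 gives $R(Q)\le\sum_AG(\pi_A)$. On the other hand,
$$\mathbb E_Q\ell=\mathbb E[\bar\ell_n\mid E]\ge x+\sum_AG(\pi_A)-\eta_n.$$
Hence $\mathrm{CE}(Q)\ge x-\eta_n$, and $\mathbb P(E)\le e^{-nJ(x-\eta_n)}$ for large $n$. Summing over tables yields $\limsup_n\frac1n\log\mathbb P(\hat d_n\ge x)\le-I(x)$.

*Step 3: the lower tail.* Let $x<\theta$. For fixed $g\in\mathcal C$, Lemma A.1(a) gives
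$$\hat R_n\le\frac1n\sum_i\int K(z)\,\ell(g(H_i+\sigma_nz),Y_i)\,dz=\frac1n\sum_i\ell(g(H_i),Y_i)+o(1),$$
uniformly over samples.

Suppose $\mathbb P(\hat d_n\le x)\ge e^{-cn}$ along a subsequence, and let $Q_n$ be the corresponding laws from Lemma A.3. Then $\mathrm{KL}(Q_n\|P)\le c$. For every $g\in\mathcal C$ and $M<\infty$,
$$\mathbb E_{Q_n}\big[\min\{\ell(H,Y),M\}-\ell(g(H),Y)\big]\le x+o(1).\tag{C.1}$$
The densities $dQ_n/dP$ are uniformly integrable. By the Dunford–Pettis theorem, a further subsequence converges weakly in $L^1(P)$ to the density of a law $Q$. Lower semicontinuity gives $\mathrm{KL}(Q\|P)\le c$.

The integrand in (C.1) is bounded, so the inequality passes to $Q$. Letting $M\to\infty$ shows that $Q\in\mathcal M$, and Lemma A.2 then gives $\mathrm{CE}(Q)\le x$. By Step 1, $I(x)\le J(x)\le c$. Hence $\limsup_n\frac1n\log\mathbb P(\hat d_n\le x)\le-I(x)$.

*Step 4: closed sets and consistency.* The bound is trivial for closed sets containing $\theta$. Any other closed set lies in at most two half-lines that avoid $\theta$ and whose endpoints belong to the set. Steps 2 and 3 therefore give the upper bound in (a).

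Steps 1–3 used only that the first term of (4.1) averages a fixed nonnegative integrable function of $Z$. Replacing this function by 0 shows that $\mathbb P(|\hat R_n-R(P)|>\epsilon)$ decays exponentially for every $\epsilon>0$. The Borel–Cantelli lemma and the strong law for $\bar\ell_n$ give almost sure convergence.

*Step 5: the lower bound.* Let $T_n$ be consistent on $\mathcal M$ and let $E_n=\{T_n\in O\}$. If $Q\in\mathcal M$ and $\mathrm{CE}(Q)\in O$, then $Q^n(E_n)\to1$. Data processing gives
$$n\,\mathrm{KL}(Q\|P)\ge Q^n(E_n)\log\frac1{P^n(E_n)}-\log2.$$
Optimizing over $Q$ and using $\inf_OJ=\inf_OI$ proves (b). By Step 4, this applies to $\hat d_n$, which completes (a). ∎

## D Proofs for Section 4.2

Throughout this appendix, $\sigma=\sigma_n$ is deterministic. Let $v_\sigma=\mathbb E\hat v$, $p_\sigma=|v_\sigma|$ and $m_\sigma=v_\sigma/p_\sigma$. Let $\xi\sim K$ be independent of the sample, and put $\tilde H=H_1+\sigma\xi$. Then $\tilde H$ has density $p_\sigma$, and $m_\sigma(\tilde H)=\mathbb E[m(H_1)\mid\tilde H]$.

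Write $V=n\hat v$, and let $V_{-1}$ be the same sum without $Z_1$. By Lemma A.1(c),
$$D_1=\mathbb E[\Gamma\mid Z_1,\dots,Z_n],\qquad\Gamma=\int_0^1\ell\big(V_{-1}(\tilde H)+uK_\sigma(\sigma\xi)e_{Y_1},\,Y_1\big)\,du.\tag{D.1}$$

**Lemma D.1.** *Under the hypotheses of Theorem 4.3, $D_1\to\ell(m(H_1),Y_1)$ in $L^2$.*

*Proof.* By Jensen's inequality, it suffices to prove this for $\Gamma$. Convergence in probability rests on three facts.

First, Lemma A.4 and Cauchy–Schwarz give
$$\mathbb E\int|V_{-1}/n-v_\sigma|\le\frac1n+2\delta_n+\sum_A\mathbb E|\pi_A-\mathbb E\pi_A|\le\frac1n+2\delta_n+\sqrt{\frac{kN_n}n}\to0.$$
Since $\tilde H$ is independent of $V_{-1}$, it follows that $V_{-1}(\tilde H)/(np_\sigma(\tilde H))-m_\sigma(\tilde H)\to0$ in $L^1$.

Second, $\tilde H$ lies in a fixed ball with probability tending to 1. The part of that ball where $p_\sigma\le\delta$ has probability at most $C\delta$. Hence, in probability,
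$$\frac{K_\sigma(\sigma\xi)}{np_\sigma(\tilde H)}=\frac{K(\xi)}{n\sigma^{k-1}p_\sigma(\tilde H)}\to0.$$

Third, conditional expectation is an $L^2$ projection. For every bounded continuous $g$,
$$\|m_\sigma(\tilde H)-m(H_1)\|_{L^2}\le\|g(\tilde H)-m(H_1)\|_{L^2}\to\|g(H_1)-m(H_1)\|_{L^2}.$$
The limit can be made arbitrarily small, so $m_\sigma(\tilde H)\to m(H_1)$ in $L^2$.

Thus the first argument of $\ell$ in (D.1), divided by $np_\sigma(\tilde H)$, tends to $m(H_1)$ in probability, uniformly in $u$. Almost surely $m_{Y_1}(H_1)>0$, so $\ell(\cdot,Y_1)$ is finite and continuous near $m(H_1)$. Therefore $\Gamma\to\ell(m(H_1),Y_1)$ in probability.

It remains to show that $\Gamma^2$ is uniformly integrable. Let $\bar\omega(t)=\int_0^1\omega(ut)\,du$. By Assumption 4.2 and dominated convergence, $\bar\omega$ is finite and $\sqrt t\,\bar\omega(t)\to0$ as $t\downarrow0$. It is also nonincreasing. The share of label $Y_1$ in the argument of (D.1) is at least $u\,\hat m_{Y_1}(\tilde H)$, so $\Gamma\le\bar\omega(\hat m_{Y_1}(\tilde H))$. By exchangeability,
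$$\mathbb E(\Gamma-M)_+^2\le\mathbb E\int\hat p\sum_y\hat m_y\big(\bar\omega(\hat m_y)-M\big)_+^2\le k\sup_{0<t\le1}t\big(\bar\omega(t)-M\big)_+^2.$$
The right side does not depend on $n$ and tends to 0 as $M\to\infty$. ∎

**Proof of Theorem 4.3.** Let
$$f=n\hat R_n-\sum_i\ell(m(H_i),Y_i)=-n(\hat d_n-\bar\psi_n),$$
and let $f_i$ be the same expression without $Z_i$. Then $f-f_i=D_i-\ell(m(H_i),Y_i)$. The Efron–Stein inequality and Lemma D.1 give $\operatorname{Var}f=o(n)$, which is (4.2).

(a) Lemma D.1 shows that $\ell(m(H),Y)\in L^2$, so $s<\infty$. The limit law follows from (4.2) and the ordinary central limit theorem. Also $\frac1n\sum_i(f-f_i)^2\to0$ in $L^1$. So $\hat s$ differs by $o_P(1)$ from the empirical standard deviation of the $\psi(Z_i)$.

(b) Now $\ell$ is continuous and bounded by some $b$, so $|f-f_i|\le b$. Put $S=\frac1n\sum_i|f-f_i|$. Then $\mathbb ES\to0$.

We first show that $S$ is stable under changes of the sample. For every $\eta>0$, uniform continuity gives $|\ell(v,y)-\ell(v',y)|\le\eta+C_\eta|v-v'|/|v|$. Take two samples that differ in $M$ places, so that $\int|V-V'|\le2M$. For a shared index $i$, the arguments of $\ell$ in the formula (D.1) for $D_i$ differ by $V-V'$, and the first has norm at least $u|V|$. Treating $u\le\eta$ separately gives
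$$|D_i-D_i'|\le(1+b)\eta+\frac{C_\eta}\eta\int K_\sigma(x-H_i)\frac{|V-V'|}{|V|}\,dx.$$
Since $\sum_iK_\sigma(x-H_i)=|V(x)|$, summing over $i$ gives
$$|S-S'|\le(1+b)\eta+C_\eta'M/n.\tag{D.2}$$

Let $\lambda_n\to0$ and $|\lambda|\le\lambda_n$. For large $n$, the modified log-Sobolev inequality gives
$$\mathrm{KL}(\mathbb P_\lambda\|\mathbb P)\le nb\lambda^2\,\mathbb E_\lambda S\le nb^2\lambda^2.\tag{D.3}$$
The outer bound, Marton's inequality and (D.2) show that $\mathbb E_\lambda S\to0$ uniformly in such $\lambda$. The first bound in (D.3) then improves to $\mathrm{KL}(\mathbb P_\lambda\|\mathbb P)=o(n)\lambda^2$.

For $\Psi(\lambda)=\log\mathbb Ee^{\lambda(f-\mathbb Ef)}$ we have $(\Psi(\lambda)/\lambda)'=\mathrm{KL}(\mathbb P_\lambda\|\mathbb P)/\lambda^2$. Integrating from 0 gives $\Psi(\lambda)=o(n)\lambda^2$. Chernoff's bound at $\lambda=\pm t\epsilon_n$ now gives, for all fixed $t,\delta>0$,
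$$\mathbb P(|f-\mathbb Ef|>\delta n\epsilon_n)\le2\exp\big(-(t\delta-o(1))\,n\epsilon_n^2\big).$$
As $t$ is arbitrary, this event is negligible on the scale $n\epsilon_n^2$. The moderate deviation theorem for bounded i.i.d. variables (Dembo & Zeitouni, 1998, Theorem 3.7.1) states that
$$\log\mathbb P\big(\pm(\bar\psi_n-\mathbb E\psi)\ge a\epsilon_n\big)\sim-\frac{a^2n\epsilon_n^2}{2s^2}\qquad(a>0).$$
Apply it with $a=1\pm\delta$ and let $\delta\downarrow0$. ∎

**Proof of Corollary 4.4.** Assumption 4.2 holds because $\ell(q,y)\le C\log(1/q_y)$. By concavity, $\int G(v_\sigma)=\mathbb E\,G(m_\sigma(\tilde H))\ge R(P)$. Hence, by (2.1),
$$\mathbb E\hat d_n-\mathrm{CE}(P)\le\int G(v_\sigma)-\mathbb E\int G(\hat v)=\mathbb E\int\hat p\;d_\phi(\hat m,m_\sigma).$$
At each $x$, Jensen's inequality gives $\mathbb E[\hat p\log(\hat p/p_\sigma)]\ge0$. Together with $\log t\le t-1$, this gives
$$\mathbb E\big[\hat p\,\mathrm{KL}(\hat m\|m_\sigma)\big]\le\sum_y\mathbb E\Big[\hat v_y\log\frac{\hat v_y}{v_{\sigma,y}}\Big]\le\sum_y\frac{\operatorname{Var}\hat v_y}{v_{\sigma,y}}\le\frac kn\sup_{h\in\Delta}K_\sigma(x-h),$$
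where terms with $v_{\sigma,y}=0$ are omitted. The supremum is at most $\sigma^{-(k-1)}\sup K$ for $\|x\|\le2$, and at most $K_\sigma(x/2)$ otherwise. Therefore
$$\mathbb E\hat d_n-\mathrm{CE}(P)\le\frac{C}{n\sigma^{k-1}}=o(n^{-1/2}).$$
The claim follows from Theorem 4.3(a). ∎

**Proof of Proposition 4.5.** Say that two points *overlap* at bandwidth $\sigma$ if the minimum of the kernels centered at them has integral at least $1/2$. This holds whenever their distance is at most $c\sigma$, with $c$ depending on $K$. If overlapping points carry $n_1$ observations with label $y$ and $n_2$ with label $y'$, monotonicity and homogeneity of $G$ give
$$n\hat R_n\ge\tfrac12G(n_1e_y+n_2e_{y'}).\tag{D.4}$$

(a) Suppose $\sigma_n$ is bounded below along a subsequence. Put equal masses, with different deterministic labels, on two interior points that overlap along this subsequence. Then $R(P)=0$, while (D.4) keeps $\hat R_n$ away from 0.

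Suppose instead that $n\sigma_n^{k-1}$ is bounded along a subsequence. Let $H$ be uniform on a closed ball in the interior of $\Delta$, and let $Y$ be independent and uniform on two classes. The weight of $Y_1$ in $\hat m(\tilde H)$ is $K(\xi)/(K(\xi)+\Sigma)$, where $\mathbb E\Sigma\le Cn\sigma_n^{k-1}$. So this weight is at least $c$ with probability at least $c$. It follows that $\hat m(\tilde H)$ has the constant $m$ as its mean but does not concentrate. By strict concavity, $\mathbb E\hat R_n=\mathbb E\,G(\hat m(\tilde H))\le R(P)-c'$. Since $\hat R_n$ is bounded, it is inconsistent.

(b) Sufficiency is Theorem 4.3. Suppose Assumption 4.2 fails. The function $\ell(\cdot,1)$ is nonincreasing, so up to exchanging labels there are $t_j\downarrow0$ with $\ell(t_j,1)\ge ct_j^{-1/2}$. Put $n_j=\lceil2/t_j\rceil$. Passing to a subsequence, choose recursively $h_j\downarrow\frac12$ in $(\frac12,\frac34]$ such that:

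- $h_j$ and $\frac12$ overlap at bandwidth $\sigma_{n_j}$;
- at that bandwidth, the kernels at $\frac12$ and at $h_i$ have disjoint supports for each $i<j$;
- $\sum_j1/n_j\le\frac14$ and $n_j\sum_{i>j}1/n_i\to0$.

Let $P$ put mass $1/n_j$ on $(h_j,1)$ and the remaining mass on $(\frac12,0)$. Labels are deterministic, so $\hat d_n-\bar\psi_n=-\hat R_n$.

Take $n=n_j$. With probability tending to $e^{-1}$, no $h_i$ with $i\ge j$ is observed, and then $\hat R_n=0$. With probability tending to $1-e^{-1}$, $h_j$ is observed and $\frac12$ is observed at least $n/2$ times. Then (D.4) and Lemma A.1(a) give $n\hat R_n\ge\frac12\ell(t_j,1)\ge c'\sqrt n$. So (4.2) fails. ∎

## E Proofs for Section 4.3

**Proof of Theorem 4.6.** Let $F$ be the distribution function of $H$, and let $\zeta_i$ be independent uniform tie-breakers. The variables $U_i=F(H_i-)+\zeta_i(F(H_i)-F(H_i-))$ are uniform, $H_i=F^{-1}(U_i)$ almost surely, and our ordering is that of the $U_i$. Put $\mu=m\circ F^{-1}$. Given $U=(U_i)_i$, the sorted labels are independent Bernoulli variables with means $q_j=\mu(U_{(j)})$. Below, $w$ is any one of $w_n,2w_n,4w_n$.

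*Step 1: consistency.* Cut off at index $n$ the fewer than $w$ windows that wrap around. This changes $\hat d^{[w]}$ by $O(w/n)$. Each row of weights is then uniform on a run containing its own index. With $U$ in place of $H$, the two averages in (B.1) are $O(1/w+w/n)$. The proof of Theorem 3.1 now applies.

*Step 2: decomposition.* Assume $T<\infty$. View $\mu$ as a right-continuous function on the circle, where its variation is at most $T+1$. Let $\mathcal W_i$ be the $i$th window. Let $\bar Y_i$ and $\bar q_i$ be the means of the labels and of the $q_j$ over it, and let $o_i=\max_{\mathcal W_i}q_j-\min_{\mathcal W_i}q_j$. Then $\sum_io_i\le w(T+1)$.

The empirical variance of the $q_j$ in a window is at most $(\max q_j-\bar q_i)(\bar q_i-\min q_j)$. These two factors sum to $o_i$ and are at most $1-\bar q_i$ and $\bar q_i$. Hence, with $0/0=0$,
$$\chi_i:=\frac1w\sum_{j\in\mathcal W_i}\frac{(q_j-\bar q_i)^2}{\bar q_i(1-\bar q_i)}\le\min\Big\{o_i,\ \frac{o_i^2}{\bar q_i(1-\bar q_i)}\Big\}.\tag{E.1}$$
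The bound on $\varphi''$ gives
$$d_\varphi(p,q)\le\kappa\,\mathrm{KL}(p\|q)\le\kappa\frac{(p-q)^2}{q(1-q)},\qquad p(1-p)\big(\varphi'(p)-\varphi'(q)\big)^2\le\kappa^2\frac{(p-q)^2}{q(1-q)}.\tag{E.2}$$
For the last inequality, use $|\varphi'(p)-\varphi'(q)|\le\kappa|\log r|$ and $(\log r)^2\le(r-1)^2/r$, where $r$ is the odds ratio of $p$ and $q$.

By (2.1), $\hat d^{[w]}-\bar\psi_n=B-A$, where
$$A=\frac1{nw}\sum_i\sum_{j\in\mathcal W_i}\big[\ell(\bar q_i,Y_{(j)})-\ell(q_j,Y_{(j)})\big],\qquad B=\frac1{nw}\sum_i\beta_i,\qquad\beta_i=w\,d_\varphi(\bar Y_i,\bar q_i).$$

*Step 3: the finite-sample bound.* We have $\mathbb E[A\mid U]=\frac1n\sum_i\alpha_i$, where
$$\alpha_i=\frac1w\sum_{j\in\mathcal W_i}d_\varphi(q_j,\bar q_i)=\frac1w\sum_{j\in\mathcal W_i}\varphi(q_j)-\varphi(\bar q_i)\le\kappa\chi_i.$$
The $(i,j)$ summand of $A$ is affine in $Y_{(j)}$ with slope $\varphi'(q_j)-\varphi'(\bar q_i)$, and it is deterministic if $q_j\in\{0,1\}$. Independence, Jensen's inequality and (E.2) give
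$$0\le\mathbb E[A\mid U]\le\frac{\kappa w(T+1)}n,\qquad\operatorname{Var}(A\mid U)\le\frac{\kappa^2}{n^2}\sum_i\chi_i\le\frac{\kappa^2w(T+1)}{n^2}.$$

Theorem 1 of Hoeffding (1963), which allows unequal means, gives $\mathbb P(w\,\mathrm{KL}(\bar Y_i\|\bar q_i)>t\mid U)\le2e^{-t}$. So $\mathbb E[\beta_i^2\mid U]\le4\kappa^2$. Each window meets at most $2w$ windows, and therefore
$$0\le\mathbb E[B\mid U]\le\frac{2\kappa}w,\qquad\operatorname{Var}(B\mid U)\le\frac{8\kappa^2}{nw}.$$
This proves the finite-sample bound. Both conditional variances are $O(n^{-3/2})$, so only the conditional means remain.

*Step 4: the smoothing bias.* We claim that almost surely
$$\frac1w\sum_i\alpha_i\to\alpha^*:=\sum_{(a,b)}\int_0^1\big[t\varphi(a)+(1-t)\varphi(b)-\varphi(ta+(1-t)b)\big]\,dt.$$
The sum runs over the jumps of $\mu$ on the circle, with one-sided limits $a$ and $b$. As in (E.1) and (E.2), each term is at most $\kappa|a-b|$, so the sum converges.

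Fix $\eta\in(0,\frac14)$, and call a jump large if its size is at least $\eta^2$. There are finitely many large jumps. By the Glivenko–Cantelli theorem, the arcs spanned by the windows shrink uniformly to zero. The $w-1$ windows that straddle a given large jump contribute a Riemann sum converging to the corresponding term of $\alpha^*$.

Eventually all other windows have $o_i\le2\eta^2$. If such a window has $\bar q_i\in[\eta,1-\eta]$, then (E.1) gives $\chi_i\le4\eta o_i$. Otherwise all its $q_j$ lie within $2\eta$ of the same endpoint. In that case $o_i$ equals the oscillation of $\tau(q_j)$ over the window, where $\tau(q)=\min\{q,2\eta\}+\max\{q,1-2\eta\}$. The other windows therefore contribute at most
$$\kappa\big[4\eta(T+1)+\mathrm{TV}(\tau\circ\mu)\big].$$
The coarea formula states that $\mathrm{TV}(\mu)=\int_0^1N(t)\,dt$, where $N(t)$ is the essential variation of $\mathbf 1\{\mu>t\}$. It also shows that $\mathrm{TV}(\tau\circ\mu)$ is the integral of $N$ over $[0,2\eta]\cup[1-2\eta,1]$. This tends to 0 with $\eta$, which proves the claim.

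*Step 5: the noise bias.* Let $\rho(q)=\frac12q(1-q)\varphi''(q)$ on $(0,1)$, and let $\rho(0)=\rho(1)=0$. We claim that $\frac1n\sum_i\mathbb E[\beta_i\mid U]\to\beta^*:=\mathbb E\rho(m(H))$ in probability.

Let $i$ be the rank of $U_1$. By exchangeability, boundedness and the law of large numbers, it suffices to show that $\mathbb E[\beta_i\mid U]\to\rho(\mu(U_1))$ in probability. Condition on $U_1=u$, where $\mu$ is differentiable at $u$. This covers almost every $u$. The window spans an arc of length $O_P(w/n)$.

Suppose $0<\mu(u)<1$. Then all $q_j$ in the window tend to $\mu(u)$. Given $U$, the variable $w(\bar Y_i-\bar q_i)^2$ has bounded second moment, and its mean tends to $\mu(u)(1-\mu(u))$. The ratio $d_\varphi(\bar Y_i,\bar q_i)/(\bar Y_i-\bar q_i)^2$, extended by continuity, is bounded by (E.2) and tends in probability to $\varphi''(\mu(u))/2$. This gives the required limit.

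Suppose $\mu(u)=0$. Then $u$ is a minimum, so $\mu'(u)=0$ and $w\bar q_i=o_P(w^2/n)=o_P(1)$. Splitting according to whether $\bar Y_i=0$ and using Cauchy–Schwarz,
$$\mathbb E[\beta_i\mid U]\le-\kappa w\log(1-\bar q_i)+2\kappa\sqrt{w\bar q_i}=o_P(1).$$
The case $\mu(u)=1$ is symmetric.

*Step 6: cancellation and efficiency.* The quantities in Steps 4 and 5 are bounded, so they converge in $L^2$. Hence
$$\hat d^{[w]}-\bar\psi_n=\frac{\beta^*}w-\frac{\alpha^*w}n+o_{L^2}(n^{-1/2}).$$
The coefficients of $\tilde d_n$ satisfy $5-2-2=1$, $\ \frac52-2-\frac24=0$ and $10-2-8=0$. So $\tilde d_n-\bar\psi_n=o_{L^2}(n^{-1/2})$, and the limit law follows from the central limit theorem.

Finally, let $dP_t=(1+t\gamma)\,dP$, where $\gamma(h,y)$ is Lipschitz in $h$ and has mean zero. Such scores are dense among the mean-zero functions in $L^2(P)$. For small $t$, the curve $m_t$ of $P_t$ has bounded variation, and $|m_t-m|\le C|t|\,m(1-m)$. By (2.1) and (E.2),
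$$\mathrm{CE}(P_t)=\mathbb E_{P_t}\psi+\mathbb E_{P_t}d_\varphi(m_t(H),m(H))=\mathrm{CE}(P)+t\,\mathbb E_P[\psi\gamma]+O(t^2).$$
Thus $\psi-\mathrm{CE}(P)$ is the efficient influence function (van der Vaart, 1998, Section 25.3), and its variance $s^2$ is the efficiency bound. ∎
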